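# The Cost of Deletions in Estimating Frequency Moments over Sub-Sampled Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** A monitor that cannot keep up with a stream may retain each update with probability $p$ and summarize only the sample. McGregor, Pavan, Tirthapura and Woodruff showed that $\tilde O(p^{-1}m^{1-2/k})$ space then suffices to estimate the moment $F_k$ of an insertion-only stream over $m$ items. We show that this bound cannot be extended to deletions, even if fewer than 1% of the insertions are deleted.

Suppose there are $n\le m$ insertions, at least $n/\alpha$ of them survive, and no item is deleted more than $B$ times. Fix an integer $k\ge2$, and let $\alpha\ge1.01$, $p\le0.99$ and $B\ge4/p$. For small $\varepsilon$, a one-pass $(1+\varepsilon)$-approximation needs $\Omega(\varepsilon^{-2}\alpha^2p^{-k}B^{k-2}\log(pB))$ bits, for all $B$ up to an explicit threshold. When $p$ is above a minimum sampling rate and $m$ is polynomial in $n$, we give an algorithm for this whole range, and show that estimation is impossible a constant factor beyond it. Just below the threshold, for $k\ge3$ and constant $\alpha,p,\varepsilon$, the space complexity is $\Theta(n^{1-1/(k-1)}\log n)$. With only sampling or only deletions, the exponent is $1-2/k$.

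**Keywords** data streams, frequency moments, sub-sampling, deletions, lower bounds

## 1 Introduction

Sampling and sketching save different resources. Sampling reduces the number of updates that a monitor must touch, and sketching reduces what it must store. McGregor, Pavan, Tirthapura and Woodruff [14] studied the two together. They found that for integer frequency moments the combination is cheap: sampling at rate $p$ multiplies the usual space bound by about $1/p$. For $F_2$ this improved on the $1/p^2$ that they derived for the estimator of Rusu and Dobra [15].

Their theorem concerns streams of insertions, but many monitored streams also contain deletions. Connections close, orders are cancelled, and tuples leave a table. The sketches used in [14] for moments and heavy hitters are linear, so they handle deletions at no extra cost on an unsampled stream. One might therefore expect the theorem to extend to deletions whenever the sample still determines the answer.

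We show that it does not. An item whose updates cancel contributes nothing to $F_k$, but its sampled updates do not cancel. An estimator with unlimited memory can average this residue away over many items. A small-space estimator cannot track enough items to do so.

### 1.1 Problem Setting

The original stream $P$ is a sequence of updates $(i,\pm1)$ with $i\in[m]$. Each update is retained independently with probability $p$. The retained updates, in their original order, form the sampled stream $L$. The algorithm makes one pass over $L$ and must estimate $F_k=\sum_i f_i^k$, where $f_i$ is the net frequency of $i$ in $P$.

We use two parameters for deletions. Of the $n$ insertions, at least $n/\alpha$ survive. Up to a factor of two in $\alpha$, this is the bounded-deletion model of Jayaram and Woodruff [12]. In addition, no item is deleted more than $B$ times. Theorem 2 shows that some limit of this kind is needed for estimation to be possible at all.

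### 1.2 Our Results

Fix an integer $k\ge2$. Let $C$ be a sufficiently large constant, and then let $c>0$ be a sufficiently small one, both depending only on $k$. Throughout the paper we assume

$$n\le m\le n^{O(1)},\qquad \alpha\ge1.01,\qquad p\le0.99,\qquad B\ge4/p,\qquad \varepsilon\le c. \tag{1}$$

Except in the space lower bound, we also assume a minimum sampling rate, analogous to the one in [14]:

$$p\ge C\varepsilon^{-2}(\alpha/n)^{1/k}. \tag{2}$$

Define

$$\Lambda=\alpha^2p^{-k}B^{k-2},\qquad \Gamma=\alpha^{2/k}p^{-1}n^{1-2/k}.$$

For constant $\alpha$ and $m=n$, the quantity $\Gamma$ is the bound of [14]. The quantity $\Lambda$ is the cost of deletions.

1. **Space Lower Bound:** If $B\Lambda\le c\varepsilon^2n$, a one-pass $(1+\varepsilon)$-approximation needs $\Omega(\varepsilon^{-2}\Lambda\log(pB))$ bits. This holds even when all insertions precede all deletions. See Section 3.
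2. **Limit of Estimation:** If $B\Lambda\ge C\varepsilon^2n$, no amount of space suffices. This is also proved in Section 3.
3. **Algorithm:** If $B\Lambda\le c\varepsilon^2n$, then $O(\varepsilon^{-2}(\Lambda\log n+\Gamma\log^5n))$ bits suffice. For $k=2$ the second term is absent. See Section 4.

The space bounds match up to a constant factor when $pB\ge n^{\Omega(1)}$ and either $k=2$ or $\Lambda\ge\Gamma\log^4n$. The table gives three such cases, with $\varepsilon$ a small constant and $m=n$.

| Moment | Parameters | Space in bits | For comparison |
|---|---|---|---|
| $F_2$ | $\alpha=1.01$, $n^{\Omega(1)}/p\le B\le c'p^2n$ | $\Theta(p^{-2}\log n)$ | $\tilde O(p^{-1})$ without deletions [14] |
| $F_k$, $k\ge3$ | $\alpha=1.01$, $p=0.99$, $B=c'n^{1/(k-1)}$ | $\Theta(n^{1-1/(k-1)}\log n)$ | $\tilde O(n^{1-2/k})$ without deletions [14] or without sampling [11] |
| $F_2$ | $\alpha=n^{1/2-\gamma}$, $p=0.99$, $B=n^\gamma$ | $\Theta(n^{1-2\gamma}\log n)$ | $O(\log n)$ without sampling [1] |

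Here $c'$ is a small constant and $\gamma\in(0,1/2)$ is fixed. The first row shows that the $1/p^2$ dependence removed in [14] is optimal once deletions are present. The last row shows that losing 1% of the updates can raise the space from logarithmic to nearly linear.

The results also limit the time-space tradeoff of [14], which estimates $F_2$ from $\tilde O(\sqrt n)$ sampled updates in $\tilde O(\sqrt n)$ space. With $\alpha=1.01$ and $B=4/p$, a Bernoulli sample must have expected size $t=\Omega(n^{2/3})$. Above that threshold it needs $\Omega((n/t)^2)$ bits.

### 1.3 Related Work

The closest work is [14], which left matching lower bounds for insertion-only streams open. Lovett and Zhang [13] and Braverman et al. [2] later proved lower bounds for the needle problem. As noted in [2], these show that the bound $p^{-1}n^{1-2/k}$ is optimal for constant $\varepsilon$ and suitable $m=\Theta(n)$. So for constant $\alpha$ and $\varepsilon$, our term $\Gamma$ is also necessary, up to logarithmic factors. Without sampling, Braverman and Zamir [4] proved that $F_2$ needs $\Omega(\varepsilon^{-2}\log n)$ bits when $\varepsilon\ge n^{-1/2+\Omega(1)}$. We know of no earlier space lower bound for sampled streams with deletions, beyond those inherited from the insertion-only and unsampled cases.

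Jayaram and Woodruff [12] use sampling inside algorithms for bounded-deletion streams, mainly for $\ell_1$ guarantees. There the algorithm sees every update and chooses what to sample. Memory bounds for independent samples from a distribution appear in [8].

Our lower bound builds on the coin problem of Braverman, Garg and Woodruff [3]. They related the variance of a sum explained by the memory to the information held about individual earlier inputs. Adding up such information over time scales is also central to [4]. Lemma 2 is a version of their tradeoff that is linear in the variance and summed over many coins, and we prove it directly. Lemma 4 is in the spirit of the strong data-processing arguments of Hadar et al. [10].

Our algorithm uses the layered sub-sampling of Indyk and Woodruff [11], in the recursive form of Braverman and Ostrovsky [5]. It also uses Ganguly's roots-of-unity estimator [9]. For $k=2$ it is essentially the estimator of [15], applied to signed updates.

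## 2 Notation and Preliminaries

**Definition 1** A stream is an *$(\alpha,B)$-stream* if it has exactly $n$ insertions, no frequency is ever negative, $F_1\ge n/\alpha$, and every item is deleted at most $B$ times.

**Definition 2** An *$\varepsilon$-estimator* observes $L$ and, for every $(\alpha,B)$-stream $P$, returns a value within a factor $1+\varepsilon$ of $F_k$ with probability at least $2/3$. The probability is over the sampling and the estimator's coins.

Moments always refer to $P$, and the estimator knows all the parameters. Our lower bounds allow it a free random string. Our algorithm pays for its hash functions.

We write $x\lesssim y$ for $x=O(y)$. Hidden constants depend only on $k$ and, in the algorithm's space bound, on the exponent in $m\le n^{O(1)}$. For distributions $Q,Q'$, let $\chi^2(Q'\|Q)=\sum(Q'-Q)^2/Q$. We use Pinsker's inequality and the standard bounds $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. We also use Hardy's inequality: for $x_j\ge0$,

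$$\sum_{\ell\ge1}\Big(\frac1\ell\sum_{j\le\ell}x_j\Big)^2\le4\sum_jx_j^2.$$

## 3 Lower Bounds

This section proves two theorems.

**Theorem 1** *Assume (1) and $B\Lambda\le c\varepsilon^2n$. Every one-pass $\varepsilon$-estimator uses $\Omega(\varepsilon^{-2}\Lambda\log(pB))$ bits.*

**Theorem 2** *Assume (1), (2) and $B\Lambda\ge C\varepsilon^2n$. There is no $\varepsilon$-estimator, even with unlimited space.*

The intuition is as follows. An item that is inserted and deleted $B$ times has frequency zero, but its rescaled frequency in the sample has standard deviation about $\sqrt{B/p}$. There is room for about $n/B$ such items. Giving a fraction $q\approx\Lambda^{-1/2}$ of them a true frequency near $\sqrt{B/p}$ changes $F_k$ by about $n/\alpha$. Each altered item is hidden by its own sampling noise. To detect the change, an algorithm must follow about $q^{-2}$ items, at a cost of about $\log(pB)$ bits each.

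### 3.1 The Hard Streams

Suppose $4/p\le B\le n/(101\alpha)$. Set

$$a=\lceil1/p\rceil,\qquad T=\Big\lfloor\frac B{2a}\Big\rfloor,\qquad d=\Big\lfloor\frac{(1-1/\alpha)n}{2aT}\Big\rfloor,\qquad n_0=n-2aTd,$$

$$\pi=(1-p)^a,\qquad \theta=\tfrac12\sqrt{\pi/T},\qquad \phi=aT\theta.$$

Then $T\ge1$ and $10^{-5}\le\pi\le1/e$. Moreover,

$$T=\Theta(pB),\qquad d=\Theta(n/B),\qquad \phi=\Theta(\sqrt{B/p}),\qquad n/\alpha\le n_0\le2n/\alpha.$$

For $q\in[0,1/2]$ and $\rho\in[0,1]$, the distribution $\mathcal D(q,\rho)$ generates a stream as follows.

1. Independently for each $i\in[d]$, draw two bits $A_i,A_i'$. The first is Bernoulli$(q)$. The second copies it with probability $\rho$, and is otherwise a fresh Bernoulli$(q)$ bit. Item $i$ is *marked* in phase one if $A_i=1$, and in phase two if $A_i'=1$.
2. Insert $2aT$ copies of each $i\in[d]$, and one copy each of $n_0$ other fixed items.
3. Run two phases of $T$ rounds each. In every round, for $i=1,\dots,d$, issue a batch of $a$ deletions of $i$. If $i$ is marked in the current phase, omit the whole batch with probability $\theta$, independently.

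Every outcome is an $(\alpha,B)$-stream.

**Lemma 1** *Let $\Delta=dq\phi^k$, and let $\mu_\rho$ be the mean of $F_k-n_0$ under $\mathcal D(q,\rho)$. Then*

$$\mu_0\ge\Delta,\qquad \mu_\rho\lesssim\Delta,\qquad \mu_\rho-\mu_0\ge\rho\Delta,\qquad \mathbb V[F_k]\lesssim dq\phi^{2k}.$$

*Proof* For $i\le d$, we can write $f_i=a(A_iX+A_i'X')$ with independent $X,X'\sim\mathrm{Bin}(T,\theta)$. The mean $T\theta$ is bounded below by a positive constant. Hence $(T\theta)^\ell\le\mathbb E X^\ell\lesssim(T\theta)^\ell$ for $\ell\le2k$. Since the items are independent, this gives the first, second and fourth claims.

The two marks have covariance $\rho q(1-q)$, so

$$\mu_\rho-\mu_0=d\rho q(1-q)a^k\,\mathbb E\big[(X+X')^k-X^k-X'^k\big]\ge\rho(1-q)(2^k-2)\Delta\ge\rho\Delta.\qquad\square$$

Let $Y_{t,i}$ be the number of deletions of $i$ sampled in round $t$ of phase one, and let

$$\xi_{t,i}=\mathbf 1[Y_{t,i}=0]/\pi-1.$$

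For an unmarked item, $Y_{t,i}\sim\mathrm{Bin}(a,p)$, and therefore

$$\mathbb E\xi_{t,i}=0,\qquad \theta^2\,\mathbb E\xi_{t,i}^2\le\frac1{4T}. \tag{3}$$

Marking the item multiplies the law of $Y_{t,i}$ by $1+\theta\xi_{t,i}$. Let $Q_0$ and $Q_1$ be the laws of the $T$ counts of an unmarked and a marked item in one phase. By (3),

$$\chi^2(Q_1\|Q_0)\le\Big(1+\frac1{4T}\Big)^T-1<0.3. \tag{4}$$

### 3.2 What the Memory Retains

Consider a one-pass algorithm with $S$ bits of memory. Fix its coins and the sample of the insertions, which are independent of everything else in the construction. Let $M_t$ be its memory after round $t$ of phase one. Then $M_0$ is fixed, and $M_t$ is determined by $M_{t-1}$ and $Y_t=(Y_{t,i})_{i\le d}$.

In the next two lemmas we also fix the marks $A=(A_i)$, so all the $Y_{t,i}$ are independent. We will use the following Markov property. If $t'\le t$ and $W$ is a function of $Y_1,\dots,Y_{t'}$, then

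$$\mathbb E[W\mid M_{t'},M_t]=\mathbb E[W\mid M_{t'}]. \tag{5}$$

Let $\xi_t$ be the vector $(\xi_{t,i})_{i:A_i=0}$. For a random vector $W$, write $\|W\|^2=\mathbb E\sum_iW_i^2$. Define

$$G_t=\mathbb E[\xi_1+\dots+\xi_t\mid M_t],\qquad V_t=\|G_t\|^2.$$

**Lemma 2** *For every $A$, we have $\max_{t\le T}V_t\lesssim TS/\log(2T)$.*

*Proof* For $1\le j\le t$, let $z_{j,t}=\|\mathbb E[\xi_j\mid Y_{<j},M_t]\|$. Pinsker's inequality and the independence of the coordinates of $Y_j$ give

$$z_{j,t}^2\le\frac1{2\pi^2}\sum_{i:A_i=0}I(Y_{j,i};M_t\mid Y_{<j})\le\frac1{2\pi^2}I(Y_j;M_t\mid Y_{<j}).$$

By the chain rule,

$$\sum_{j\le t}z_{j,t}^2\lesssim S. \tag{6}$$

For $0\le t'<t$, put $D=\mathbb E[\xi_{t'+1}+\dots+\xi_t\mid M_{t'},M_t]$. By (5), $G_t=\mathbb E[G_{t'}+D\mid M_t]$. Since $\mathbb E[D\mid M_{t'}]=0$, the vectors $D$ and $G_{t'}$ are orthogonal. Hence $V_t\le V_{t'}+\|D\|^2$.

For $j>t'$, the state $M_{t'}$ is a function of $Y_{<j}$. So $\|D\|\le\sum_{t'<j\le t}z_{j,t}$. With the convention that $V_j=z_{j,t}=0$ for $j\le0$, we obtain, for every $\ell\ge1$,

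$$V_t-V_{t-\ell}\le\Big(\sum_{t-\ell<j\le t}z_{j,t}\Big)^2. \tag{7}$$

Let $V^*=\max_tV_t$ and $\lambda=V^*/(2T)$. Choose $t\in\{0,\dots,T\}$ to maximize $V_t-\lambda t$. Then $V_t-V_{t-\ell}\ge\lambda\ell$ for $\ell\le t$. The same holds for $t<\ell\le T$, because $V_t\ge V^*/2=\lambda T$.

Divide (7) by $\ell^2$ and sum over $\ell\le T$. Hardy's inequality and (6) give

$$\lambda\sum_{\ell=1}^T\frac1\ell\le4\sum_jz_{j,t}^2\lesssim S.\qquad\square$$

Lemma 2 controls the effect of marking an item only to first order in $\theta$. The next lemma controls the full effect, by applying Lemma 2 at every intermediate time.

**Lemma 3** *Let $\Pi_A$ be the law of $M_T$ given the marks $A$, and let $A+i$ denote $A$ with item $i$ also marked. For every $A$,*

$$\sum_{i:A_i=0}\chi^2(\Pi_{A+i}\|\Pi_A)\lesssim S/\log(2T).$$

*Proof* All expectations are under $A$. For unmarked $i$, let $R_{t,i}$ be the likelihood ratio of $M_t$ under $A+i$ relative to $A$. Then $R_{0,i}=1$ and

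$$R_{t,i}=\mathbb E[R_{t-1,i}(1+\theta\xi_{t,i})\mid M_t].$$

Unrolling this recurrence with (5) gives

$$R_{t,i}-1=\theta G_{t,i}+\theta\,\mathbb E\Big[\sum_{j\le t}(R_{j-1,i}-1)\xi_{j,i}\Bigm|M_t\Big].$$

Each $\xi_{j,i}$ has mean zero and is independent of the earlier rounds. So the terms of the inner sum are orthogonal. Put $K_t=\sum_{i:A_i=0}\mathbb E(R_{t,i}-1)^2$. By (3),

$$K_t\le2\theta^2V_t+\frac1{2T}\sum_{j<t}K_j.$$

It follows that $\max_tK_t\le4\theta^2\max_tV_t$. The sum in the statement is $K_T$, and $\theta^2\le1/T$. Lemma 2 completes the proof. $\square$

We now let the marks be random again. Let $Y_i'$ be the $T$ sampled counts of item $i$ in phase two, and let $Y'=(Y_i')_{i\le d}$.

**Lemma 4** *Under $\mathcal D(q,\rho)$, we have $I(M_T;Y')\lesssim\rho^2q^2S/\log(2T)$.*

*Proof* Let $A_{-i}$ denote the phase-one marks of the items other than $i$. The record $Y_i'$ is independent of $(A_{-i},Y'_{<i})$. Given $A_{-i}$, the records $Y'_{<i}$ are independent of $(M_T,Y_i')$. Therefore

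$$I(M_T;Y')=\sum_iI(M_T,Y'_{<i};Y_i')\le\sum_iI(M_T;Y_i'\mid A_{-i}). \tag{8}$$

Fix $i$ and $A_{-i}$. Let $\Pi_0,\Pi_1$ be the laws of $M_T$ for $A_i=0,1$. The law of $M_T$ is $\bar\Pi=(1-q)\Pi_0+q\Pi_1\ge\Pi_0/2$. Given $Y_i'$ as well, it is $\bar\Pi+(\eta-q)(\Pi_1-\Pi_0)$, where $\eta=\Pr[A_i=1\mid Y_i']$. Since $\mathrm{KL}\le\chi^2$, the mutual information for this value of $A_{-i}$ is at most

$$2\,\mathbb E(\eta-q)^2\,\chi^2(\Pi_1\|\Pi_0).$$

By Bayes' rule,

$$\eta-q=\rho q(1-q)\,\frac{Q_1(Y_i')-Q_0(Y_i')}{(1-q)Q_0(Y_i')+qQ_1(Y_i')}.$$

Thus $\mathbb E(\eta-q)^2\le\rho^2q^2\chi^2(Q_1\|Q_0)\le\rho^2q^2$. The event $A_i=0$ is independent of $A_{-i}$ and has probability at least $1/2$. So (8) is at most

$$4\rho^2q^2\;\mathbb E_A\sum_{i:A_i=0}\chi^2(\Pi_{A+i}\|\Pi_A).$$

Now apply Lemma 3. $\square$

### 3.3 Proof of Theorem 1

Since $\Lambda\ge\alpha^2$, the hypothesis implies $B\le n/(101\alpha)$, and the construction applies. Take $q=1/(2\sqrt\Lambda)$ and $\rho=C_1\varepsilon$, where $C_1$ is a large constant. Then

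$$\Delta=dq\phi^k=\Theta(n/\alpha),\qquad \rho^2dq\gtrsim\frac{\varepsilon^2n}{B\Lambda}\ge\frac1c.$$

Consider $\mathcal D(q,0)$ and $\mathcal D(q,\rho)$. By Lemma 1 and Chebyshev's inequality, under each of them $F_k$ lies within $\rho\Delta/4$ of its mean with probability at least $0.99$. The two means are $O(\Delta)$ and differ by at least $\rho\Delta$. For large $C_1$, the two typical ranges are therefore separated by a factor greater than $(1+\varepsilon)^2$.

Thresholding the output of an $\varepsilon$-estimator now gives a test whose acceptance probabilities under the two distributions differ by more than $0.3$. Fix the coins and the sample of the insertions so that this remains true. The test is then a function of $(M_T,Y')$.

The marginal laws of $M_T$ and $Y'$ do not depend on $\rho$, and the two are independent when $\rho=0$. So the KL divergence between the two laws of $(M_T,Y')$ is $I(M_T;Y')$, computed under $\mathcal D(q,\rho)$. By Pinsker's inequality it is at least $0.18$. Lemma 4 gives

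$$S\gtrsim\frac{\log(2T)}{\rho^2q^2}\gtrsim\varepsilon^{-2}\Lambda\log(pB).\qquad\square$$

### 3.4 Proof of Theorem 2

Decreasing $B$ only shrinks the class of streams. We may therefore decrease it until either $B\Lambda=C\varepsilon^2n$ or $B=4/p$. Condition (2) gives $\varepsilon^2n/\alpha\ge1/p\ge1$, so in both cases $B\le C\varepsilon^2n/\alpha$. Since $\varepsilon\le c$, the construction applies and $d$ is at least a large constant.

Take $q=1/(4\sqrt d)$, and compare $\mathcal D(q,0)$ with $\mathcal D(0,0)$. Under both, the $2d$ records of an item in a phase are independent. By (4), the $\chi^2$ divergence between the laws of these records is at most

$$(1+0.3q^2)^{2d}-1<0.04.$$

So the two laws of $L$ are within total variation distance $0.1$.

Under $\mathcal D(0,0)$ we have $F_k=n_0$. Under $\mathcal D(q,0)$, Lemma 1 gives $F_k\ge n_0+\Delta/2$ with probability $1-O(d^{-1/2})\ge0.99$. Here

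$$\Delta=\tfrac14\sqrt d\,\phi^k\gtrsim\frac{\sqrt{nB\Lambda}}{\alpha}\ge\frac{\sqrt C\,\varepsilon n}{\alpha}.$$

For large $C$, we get $n_0+\Delta/2>(1+\varepsilon)^2n_0$. An $\varepsilon$-estimator would then distinguish the two laws of $L$ with advantage greater than $0.3$, a contradiction. $\square$

## 4 Upper Bound

In this section we show that the hard streams of Theorem 1 can be handled from the sample, so that the obstacle there is memory.

**Theorem 3** *Assume (1), (2) and $B\Lambda\le c\varepsilon^2n$. There is a one-pass $\varepsilon$-estimator using $O(\varepsilon^{-2}(\Lambda\log n+\Gamma\log^5n))$ bits. For $k=2$ it uses $O(\varepsilon^{-2}\Lambda\log n)$ bits.*

Let $b_i\le B$ be the number of deletions of $i$ in $P$, and let $u_i=f_i+2b_i$ be its number of updates. In $L$, let $g_i$ be its net frequency and $v_i$ its number of updates. The $f_i$ are nonnegative integers and at most $n$ of them are nonzero. Hence

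$$F_k\ge F_2\ge n/\alpha,\qquad F_2\le n^{1-2/k}F_k^{2/k},\qquad F_\ell\le F_k^{\ell/k}\quad(\ell\ge k). \tag{9}$$

We first need a replacement for the collision counts of [14].

**Definition 3** Let $\psi_o$ and $\psi_e$ be the odd and even parts of $\psi(z)=\ln(1+(e^z-1)/p)$. For real $g,v$, define $h_\ell(g,v)$ by

$$\Phi_{g,v}(z)=\exp\big(g\psi_o(z)+v\psi_e(z)\big)=\sum_{\ell\ge0}h_\ell(g,v)\frac{z^\ell}{\ell!}.$$

Write $H_i=h_k(g_i,v_i)$.

For example, $h_2(g,v)=(g^2-(1-p)v)/p^2$. Note that $h_\ell(0,0)=0$ for $\ell\ge1$.

**Lemma 5** *If $R\ge\max(1,|g|+\sqrt{|v|})$ and $\ell\le k$, then*

$$|h_\ell|\lesssim(R/p)^\ell,\qquad |\partial_gh_k|\lesssim p^{-k}R^{k-1},\qquad |\partial_vh_k|\lesssim p^{-k}R^{k-2}.$$

*Proof* On the disc $|z|\le p/4$, the function $\psi$ is analytic and bounded by 1 in absolute value. Its odd and even parts vanish at zero to orders at least one and two. By Schwarz's lemma, $|\psi_o|\le1/R$ and $|\psi_e|\le1/R^2$ on the circle $|z|=p/(4R)$. Thus $|\Phi_{g,v}|\le e$ there. Apply Cauchy's coefficient bound to $\Phi_{g,v}$, $\psi_o\Phi_{g,v}$ and $\psi_e\Phi_{g,v}$. $\square$

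**Lemma 6** *Under the hypotheses of Theorem 3, $|\sum_iH_i-F_k|\le\varepsilon F_k/6$ with probability at least $0.99$.*

*Proof* Let the updates of item $i$ have signs $\sigma_j$ and sampling indicators $X_j$, and put $\eta_j=X_j/p-1$. Then

$$\Phi_{g_i,v_i}(z)=\prod_j\Big(1+X_j\frac{e^{\sigma_jz}-1}p\Big)=e^{f_iz}\prod_j\big(1+\eta_j(1-e^{-\sigma_jz})\big).$$

The $\eta_j$ are independent, with mean zero and variance at most $1/p$. Hence $\mathbb EH_i=f_i^k$.

In $H_i$, a product of $\ell$ distinct $\eta_j$ has coefficient $O((1+f_i)^{k-\ell})$ if $\ell\le k$, and zero otherwise. These products are orthogonal, so

$$\mathbb V[H_i]\lesssim\sum_{\ell=1}^k(u_i/p)^\ell(1+f_i)^{2k-2\ell}\lesssim f_i^{2k-2}u_i/p+(u_i/p)^k.$$

Summing over the independent items gives

$$\mathbb V\Big[\sum_iH_i\Big]\lesssim\frac{F_{2k-1}}p+\frac{BF_{2k-2}}p+\frac{F_k}{p^k}+\frac{nB^{k-1}}{p^k}.$$

Let $x=p^{-1}(\alpha/n)^{1/k}\le\varepsilon^2/C$ and $y=B\Lambda/n\le c\varepsilon^2$. By (9), the four terms divided by $F_k^2$ are at most $x$, $(yx^{k-2})^{1/(k-1)}$, $x^k$ and $y$, respectively. Chebyshev's inequality finishes the proof. $\square$

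It remains to estimate $\sum_iH_i$ in small space. We estimate this sum over a random subset of the items, with a sketch of $O(\varepsilon^{-2}(\Lambda+\Gamma))$ counters. Items with large frequencies make the choice of subset too noisy. We correct for them with further sketches, whose size depends on $\Gamma$ but not on $\Lambda$.

### 4.1 The Algorithm

Put $w_i=g_i^2+v_i$ and $W_\ell=\sum_iw_i^\ell$. For a large constant $C_2$, let

$$s=C_2\varepsilon^{-2}(\Lambda+\Gamma),\qquad s'=C_2\varepsilon^{-2}\Gamma\log^2n,$$

each rounded up to a power of two. Let $J=0$ if $k=2$. Otherwise let $J=\max(0,\lfloor\log_2(n/(sB))\rfloor)$.

Choose the following hash functions on $[m]$. They are mutually independent, and each is uniform and $2k$-wise independent.

- Signs $\zeta_0(i),\dots,\zeta_{J-1}(i)\in\{\pm1\}$.
- A bucket $\beta(i)\in[s]$.
- A complex $k$th root of unity $\omega_i$.

Define $U_0=[m]$ and $U_{j+1}=\{i\in U_j:\zeta_j(i)=-1\}$.

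For each $j<J$, restrict $L$ to the items of $U_j$. Run CountSketch [6] on $g$ and CountMin [7] on $v$, and estimate $\sum_{i\in U_j}w_i$ within a factor of two using [1] and a counter. These use $O(s'\log^2n)$ bits. With probability at least $1-1/n$, they give a number $\tau_j$ and estimates satisfying

$$\tau_j^2\le\frac1{s'}\sum_{i\in U_j}w_i,\qquad |\hat g_i-g_i|\le\tau_j,\qquad |\hat v_i-v_i|\le\tau_j^2\qquad\text{for all }i\in U_j. \tag{10}$$

Set $\hat H_{j,i}=h_k(\hat g_i,\hat v_i)$ if $|\hat g_i|+\sqrt{|\hat v_i|}>4\tau_j$, and $\hat H_{j,i}=0$ otherwise.

**Algorithm 1: $F_k$ with deletions**

1. Maintain the sketches above for each $j<J$.
2. For each bucket and each root of unity, maintain the sums of $g_i$ and of $v_i$ over the items of $U_J$ assigned that bucket and root.
3. From these $2ks$ counters, compute
$$Z=\sum_{b\in[s]}k!\,[z^k]\prod_{i\in U_J:\,\beta(i)=b}\Phi_{g_i,v_i}(\omega_iz).$$
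4. Return the real part of
$$\hat F=2^JZ+\sum_{j<J}2^j\sum_{i\in U_j}\zeta_j(i)\hat H_{j,i}.$$

Here $[z^k]$ extracts the coefficient of $z^k$. Step 3 is possible because $\Phi_{g,v}\Phi_{g',v'}=\Phi_{g+g',v+v'}$. The space is $O(s\log n+Js'\log^2n)$, as claimed. For $k=2$, note that $J=0$ and $\Gamma\le\Lambda$.

### 4.2 Proof of Theorem 3

Let $\nu_i=(g_i-pf_i)^2+v_i$, so that $w_i\le2(pf_i)^2+2\nu_i$. Rosenthal's moment inequality for independent sums gives, for $1\le\ell\le k$,

$$\mathbb E\nu_i^\ell\lesssim pu_i+(pu_i)^\ell\lesssim(pf_i)^\ell+(pB)^{\ell-1}pu_i.$$

We have $\sum_iu_i\le2n$, and $x^\ell\le x+x^{2k-2}$ for $x\ge0$. So by Markov's inequality, with probability at least $0.99$ the sample satisfies

$$\begin{aligned}
W_1&\lesssim p^2F_2+pn,\\
W_{k-1}&\lesssim p^{2k-2}F_{2k-2}+(pB)^{k-2}pn,\\
\textstyle\sum_i\nu_i^k&\lesssim p^{2k-2}F_{2k-2}+(pB)^{k-1}pn.
\end{aligned} \tag{11}$$

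Fix such a sample. From (9) we also have

$$p^2F_2+pn\lesssim\min\big(p^2\Gamma F_k^{2/k},\;p\alpha F_k\big). \tag{12}$$

Since $\zeta_j(i)=1-2\cdot\mathbf 1[i\in U_{j+1}]$ for $i\in U_j$, telescoping gives $\hat F-\sum_iH_i=E_1+E_2$, where

$$E_1=2^J\Big(Z-\sum_{i\in U_J}H_i\Big),\qquad E_2=\sum_{j<J}2^j\sum_{i\in U_j}\zeta_j(i)(\hat H_{j,i}-H_i).$$

**Lemma 7** $\mathbb E|E_1|^2\lesssim(\Lambda+\Gamma)F_k^2/s$.

*Proof* Expand $Z$ as a sum over nonnegative integer vectors $(\ell_i)$ with $\sum_i\ell_i=k$. A vector contributes when its support lies in $U_J$ and in a single bucket. Its contribution is then a multinomial coefficient times $\prod_i\omega_i^{\ell_i}h_{\ell_i}(g_i,v_i)$.

The vectors supported on one item contribute exactly $\sum_{i\in U_J}H_i$. In every other vector all $\ell_i<k$, so the corresponding products $\prod_i\omega_i^{\ell_i}$ are orthonormal.

Let $r=2^{-J}$. A given support of size $t$ lies in $U_J$ and in one bucket with probability $r^ts^{1-t}$. Lemma 5 gives $|h_\ell(g_i,v_i)|^2\lesssim p^{-2\ell}w_i^\ell$ for $\ell\ge1$. Hence

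$$\mathbb E|E_1|^2\lesssim p^{-2k}\sum_{t=2}^kr^{t-2}s^{1-t}\sum_{\substack{\ell_1+\dots+\ell_t=k\\ \ell_1,\dots,\ell_t\ge1}}W_{\ell_1}\cdots W_{\ell_t}.$$

The sequence $W_\ell$ is log-convex, so each product is at most $W_1^{t-1}W_{k-t+1}$. Put $x=rW_1/s$. Using $x^{t-2}w^{k-t+1}\le w^{k-1}+x^{k-2}w$, we get

$$\mathbb E|E_1|^2\lesssim\frac{p^{-2k}}s\big(W_1W_{k-1}+x^{k-2}W_1^2\big).$$

By (9), (11) and (12), $p^{-2k}W_1W_{k-1}\lesssim(\Gamma+\Lambda)F_k^2$. For $k\ge3$, the choice of $J$ gives $r\le2sB/n$. So for every $k\ge2$,

$$p^{-2k}x^{k-2}W_1^2\lesssim p^{-2k}(B/n)^{k-2}W_1^k\lesssim(B/n)^{k-2}\Gamma^kF_k^2=\Lambda F_k^2.\qquad\square$$

**Lemma 8** *With probability at least $0.95$, we have $|E_2|\le\varepsilon F_k/6$.*

*Proof* We may assume $J\ge1$, so that $2^J\le n/(sB)$. Let $\mathcal E_j$ be the event that (10) holds and $\sum_{i\in U_j}w_i\le100J2^{-j}W_1$. By Markov's inequality and a union bound, all the $\mathcal E_j$ hold with probability at least $0.98$.

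Suppose $\mathcal E_j$ holds. Take $i\in U_j$, and let $R=|g_i|+\sqrt{v_i}$, which is either zero or at least one.

*Case I:* Item $i$ fails the threshold test. Then $R\le6\tau_j$, and $|\hat H_{j,i}-H_i|=|H_i|\lesssim p^{-k}R^k$.

*Case II:* Item $i$ passes the test. Then $R>2\tau_j$. Lemma 5 applies with $2R$ along the segment from $(g_i,v_i)$ to $(\hat g_i,\hat v_i)$. It gives $|\hat H_{j,i}-H_i|\lesssim p^{-k}R^{k-1}\tau_j$.

In both cases,

$$p^{2k}(\hat H_{j,i}-H_i)^2\lesssim w_i^{k-1}\min(w_i,\tau_j^2)\lesssim(pf_i)^{2k-2}\,\frac{J2^{-j}W_1}{s'}+\nu_i^k.$$

Let $E_2'$ be $E_2$ with its $j$th term multiplied by the indicator of $\mathcal E_j$. The signs $\zeta_j$ are independent of $U_j$, of $\mathcal E_j$, of the values $\hat H_{j,i}$, and of all earlier terms. So all cross terms in $\mathbb E(E_2')^2$ vanish. Since $\Pr[i\in U_j]=2^{-j}$,

$$\mathbb E(E_2')^2\lesssim\frac{J^2F_{2k-2}W_1}{p^2s'}+\frac{2^J}{p^{2k}}\sum_i\nu_i^k.$$

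By (9), (11) and (12), the first term is $O(J^2\Gamma F_k^2/s')$. The second is at most a constant times

$$\frac1s\Big(\frac{nF_{2k-2}}{Bp^2}+p^{-k}B^{k-2}n^2\Big)\lesssim\frac{(\Gamma+\Lambda)F_k^2}s,$$

where we used $n/B\le pn$. Both terms are $O(\varepsilon^2F_k^2/C_2)$. The lemma follows from Chebyshev's inequality, since $E_2=E_2'$ when all the $\mathcal E_j$ hold. $\square$

For large $C_2$, Lemma 7 gives $|E_1|\le\varepsilon F_k/6$ with probability at least $0.99$. Combining this with Lemmas 6 and 8 and the event (11), we get $|\hat F-F_k|\le\varepsilon F_k/2$ with probability at least $0.9$. The output is then within a factor $1+\varepsilon$ of $F_k$. $\square$

## 5 Conclusion

We showed that the space bound of [14] for frequency moments depends on the absence of deletions. We also determined the cost of deletions up to a constant factor, under (1) and (2), when $pB$ is polynomially large and this cost dominates. Several questions remain.

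- Our lower bound needs $B\ge4/p$. What is the space complexity when items are deleted so few times that a typical item has no sampled deletion?
- Our hard streams use a universe of size up to $n$. In a much smaller universe $F_k$ is forced to be larger, which should reduce the cost of deletions. What is the exact dependence on $m$?
- When $k\ge3$ and the term $\Gamma$ dominates, we have not determined the logarithmic factors or the dependence on $\alpha$ and $\varepsilon$.

## References

1. Alon, N., Matias, Y., Szegedy, M.: The space complexity of approximating the frequency moments. Journal of Computer and System Sciences **58**(1), 137–147 (1999)
2. Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D.P., Zhang, J.: A new information complexity measure for multi-pass streaming with applications. In: Proc. STOC (2024). arXiv:2403.20283
3. Braverman, M., Garg, S., Woodruff, D.P.: The coin problem with applications to data streams. In: Proc. FOCS (2020)
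4. Braverman, M., Zamir, O.: Optimality of frequency moment estimation. In: Proc. STOC (2025)
5. Braverman, V., Ostrovsky, R.: Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. In: Proc. APPROX-RANDOM (2013)
6. Charikar, M., Chen, K., Farach-Colton, M.: Finding frequent items in data streams. Theoretical Computer Science **312**(1), 3–15 (2004)
7. Cormode, G., Muthukrishnan, S.: An improved data stream summary: the count-min sketch and its applications. Journal of Algorithms **55**(1), 58–75 (2005)
8. Diakonikolas, I., Gouleakis, T., Kane, D.M., Rao, S.: Communication and memory efficient testing of discrete distributions. In: Proc. COLT (2019). arXiv:1906.04709
9. Ganguly, S.: Estimating frequency moments of data streams using random linear combinations. In: Proc. APPROX-RANDOM (2004)
10. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. In: Proc. STOC (2019). arXiv:1901.09100
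11. Indyk, P., Woodruff, D.P.: Optimal approximations of the frequency moments of data streams. In: Proc. STOC, pp. 202–208 (2005)
12. Jayaram, R., Woodruff, D.P.: Data streams with bounded deletions. In: Proc. PODS (2018). arXiv:1803.08777
13. Lovett, S., Zhang, J.: Streaming lower bounds and asymmetric set-disjointness. In: Proc. FOCS (2023). arXiv:2301.05658
14. McGregor, A., Pavan, A., Tirthapura, S., Woodruff, D.P.: Space-efficient estimation of statistics over sub-sampled streams. Algorithmica **74**(2) (2016). Preliminary version in Proc. PODS (2012)
15. Rusu, F., Dobra, A.: Sketching sampled data streams. In: Proc. ICDE, pp. 381–392 (2009)
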